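# Closedness conditions for stable strong Lagrange and Fenchel-Lagrange duality without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized stable strong duality for convex problems by the weak* closedness of a union of epigraphs. We remove convexity from this characterization in Banach spaces with the Radon-Nikodým property. The problem is assumed feasible and lower semicontinuous, with constraints in a normed space and an objective that decreases at most linearly. The Lagrangian is augmented, and for unbounded problems the perturbations include nonnegative multiples of the squared norm. Neither change affects the characterization for convex data. The Radon-Nikodým property is necessary, although the result extends to all Banach spaces if convex Lipschitz perturbations are admitted. For a class of bounded nonconvex integral problems the original statement holds unchanged.

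**Keywords.** Stable strong duality, closedness conditions, Lagrange dual, Fenchel-Lagrange dual, nonconvex optimization, Radon-Nikodým property

## 1 Introduction

A closedness condition allows one to decide from the dual problems alone whether they have solutions and reach the primal optimal values. For the problem of minimizing $f$ over $\{x\in U: g(x)\in -C\}$, with closed convex data, Boţ, Grad and Wanka [2, Theorem 5] proved that strong Lagrange duality holds under every linear perturbation of $f$ exactly when

$$\bigcup_{\lambda\in C^*}\operatorname{epi}\,(f+(\lambda g)+\delta_U)^* \tag{1}$$

is weak* closed. Their Theorem 7 is the Fenchel-Lagrange counterpart. Versions for general convex perturbation functions are given in [1, 4], and a recent treatment is [6]. These results rest on a consequence of the Fenchel-Moreau theorem: the closure of (1) is the epigraph of the conjugate of $f$ restricted to the feasible set.

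The characterizations we know of for general nonconvex data refer to the primal problem itself. Dinh, Goberna, López and Volle [5] use formulae for all its $\varepsilon$-subdifferentials. In the theory of augmented Lagrangians and penalties, the duality gap and dual solvability are governed by the behaviour of the primal value function at the origin [8, 10, 14]. A common way of excluding a gap there is to assume weak lower semicontinuity and weak compactness, as in [3].

We show that closedness by itself still characterizes stable strong duality for nonconvex, norm lower semicontinuous problems satisfying a growth condition, when the dual is augmented. The convex proof cannot be adapted, because the formula for the closure is false even in $\ell_2$ (Example 1). We use instead Baire's theorem and a variational principle. With linear perturbations and one scalar weight, the characterization holds precisely in the Banach spaces with the Radon-Nikodým property. To our knowledge both halves of this statement are new. For convex data our condition is equivalent to the one in [2]. Unlike [2], we do not treat non-normable spaces.

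Section 2 fixes the setting, and Section 3 proves the main result, Theorem 2, for a general perturbation function. Section 4 applies it to Lagrange duality and proves that the Radon-Nikodým property is necessary. Section 5 concerns Fenchel-Lagrange duality. After the conclusions, an appendix records the Fenchel case.

## 2 Preliminaries

Let $X$ be a real Banach space and $Y$ a real normed space. Closures and lower semicontinuity refer to the norm unless stated otherwise. We write $B(x,\varepsilon)$ for closed balls, $\mathbb R_+=[0,+\infty)$, and $v(\cdot)$ for optimal values. A *slice* of a bounded set is a nonempty intersection of it with an open half-space.

**Definition 1.** A closed convex set $Q\subseteq X$ has the *Radon-Nikodým property* (RNP) if every nonempty bounded subset of $Q$ has slices of arbitrarily small diameter.

Reflexive spaces, separable dual spaces and weakly compact convex sets have the RNP (see [12]).

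We fix the following data.

- A lower semicontinuous function $\Phi:X\times Y\to\mathbb R\cup\{+\infty\}$ with $\Phi(x_0,0)<+\infty$ for some $x_0$, and a closed convex set $Q$ with $\operatorname{dom}\Phi\subseteq Q\times Y$.
- A continuous convex *augmenting function* $\sigma:Y\to\mathbb R_+$ with $\sigma(0)=0$ and $\sigma_\delta:=\inf_{\|y\|\ge\delta}\sigma(y)>0$ for all $\delta>0$. Examples are $\|\cdot\|$ and $\|\cdot\|^2$.
- A convex *weight* $\omega:X\to\mathbb R_+$ which is Lipschitz on bounded sets.

We assume the growth condition

$$(G)\qquad \forall s,k>0\ \ \exists c>0:\quad \Phi(x,y)+s\omega(x)\ge k\|x\|-c-c\sigma(y)\quad\forall (x,y)\in X\times Y.$$

*Remark 1.* Convexity of $\sigma$ gives $\|y\|\le 1+\sigma(y)/\sigma_1$. Hence $(G)$ holds with $\omega=\|\cdot\|^2$ whenever $\Phi(x,y)\ge-b(1+\|x\|+\|y\|)$ for some $b\ge 0$. This covers every convex $\Phi$. If in addition $Q$ is bounded, any weight will do, including $\omega=0$.

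Let $\operatorname{Conc}(X)$ be the set of concave Lipschitz functions on $X$ vanishing at $0$. The class of perturbations $\mathcal H$ will be either $X^*$ or $\operatorname{Conc}(X)$. In both cases it is a convex cone, complete for the norm $\|p\|$ given by the Lipschitz constant. It also carries the topology of pointwise convergence, which on $X^*$ is the weak* topology. Our positive results require that

$$(V)\qquad \mathcal H=X^*\text{ and }Q\text{ has the RNP},\qquad\text{or}\qquad \mathcal H=\operatorname{Conc}(X).$$

For $(p,s)\in\mathcal H\times\mathbb R_+$ put $\Phi_{p,s}(x,y)=\Phi(x,y)-p(x)+s\omega(x)$. Perturbations that combine a linear and a quadratic term are familiar from generalized convexity [7]. Consider the primal problem and its augmented dual (cf. [13, Section 11.K]):

$$(P_{p,s})\quad \inf_{x\in X}\Phi_{p,s}(x,0),\qquad\qquad (D_{p,s})\quad \sup_{\lambda\in Y^*,\,r\ge0}\ \inf_{x,y}\,\{\Phi_{p,s}(x,y)+\langle\lambda,y\rangle+r\sigma(y)\}.$$

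Fixing $r=0$ gives the ordinary conjugate dual $(D^0_{p,s})$. Clearly $v(D^0_{p,s})\le v(D_{p,s})\le v(P_{p,s})$.

*Strong duality* means that the primal and dual values agree and the dual supremum is attained. It holds trivially when $v(P_{p,s})=-\infty$. It is *stable* if it holds for all $(p,s)\in\mathcal H\times\mathbb R_+$. For $\mathcal H=X^*$ and $\omega=0$ this is the notion used in [2].

In $\mathcal H\times\mathbb R_+\times\mathbb R$ define

$$\begin{aligned}
N&=\{(p,s,t):\ \Phi_{p,s}(x,0)+t\ge0\ \ \forall x\},\\
M&=\{(p,s,t):\ \exists\lambda\in Y^*,\ r\ge0\ \text{ with }\ \Phi_{p,s}(x,y)+\langle\lambda,y\rangle+r\sigma(y)+t\ge0\ \ \forall x,y\},
\end{aligned}$$

and define $M_0$ like $M$, but with $r=0$. Then $M_0\subseteq M\subseteq N$, and $N$ is pointwise closed. Stable strong duality for $(D)$ means that $M=N$, and for $(D^0)$ that $M_0=N$.

We use two classical variational principles.

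- (Ekeland [9].) If $\psi$ is proper, lower semicontinuous and bounded below on $X$, and $\varepsilon>0$, then there is an $\bar x$ with $\psi(\bar x)\le\psi(x)+\varepsilon\|x-\bar x\|$ for all $x$.
- (Stegall [15], see also [12, Chapter 5].) Let $K$ be a nonempty bounded closed convex set with the RNP, and let $\psi:K\to\mathbb R$ be bounded and lower semicontinuous. Then there are $q\in X^*$ of arbitrarily small norm for which $\psi-q$ attains its minimum on $K$.

**Lemma 1.** *Assume $(V)$. Let $\psi$ be proper and lower semicontinuous on $X$, with $\operatorname{dom}\psi\subseteq Q$ and $\psi\ge2\|\cdot\|-c$ for some $c$. For each $\varepsilon>0$ there is a $q\in\mathcal H$ with $\|q\|\le\varepsilon$ such that $\psi-q$ attains its minimum on $X$.*

**Proof.** If $\mathcal H=\operatorname{Conc}(X)$, take $q=\varepsilon(\|\bar x\|-\|\cdot-\bar x\|)$ with $\bar x$ from Ekeland's principle.

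Let $\mathcal H=X^*$. Changing $c$, we may suppose that $\inf\psi=0$. Choose $x_1$ with $\psi(x_1)<1$ and $R\ge\max\{1,c+2,\|x_1\|\}$. Put $K=Q\cap B(0,R)$. Stegall's principle gives $q$ with $\|q\|\le\min\{\varepsilon,1/(2R)\}$ such that $\min\{\psi,3\}-q$ attains its minimum on $K$ at some $\bar x$. Since $|q|\le1/2$ on $K$, this minimum is less than $3/2$, and so $\psi(\bar x)<2$. Hence $\bar x$ also minimizes $\psi-q$ on $K$. Outside $K$ we have $\psi-q>2$. □

## 3 Closedness without convexity

We first describe the dual value for $s>0$. Formula (2) is standard in augmented Lagrangian theory (cf. [8, 14]).

**Lemma 2.** *Let $s>0$. Then*

$$v(D_{p,s})=a(p,s):=\sup_{\delta>0}\ \inf\{\Phi_{p,s}(x,y):x\in X,\ \|y\|\le\delta\}. \tag{2}$$

*Moreover, $p\mapsto v(D_{p,s})$ and $p\mapsto v(P_{p,s})$ are finite and norm continuous on $\mathcal H$.*

**Proof.** Denote the inner infimum in (2) by $a_\delta$. Let $\theta:Y\to\mathbb R$ be continuous with $\theta(0)=0$. The infimum of $\Phi_{p,s}+\theta$ is at most $a_\delta+\sup_{\|y\|\le\delta}\theta(y)$ for each $\delta$, so

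$$\inf_{x,y}\{\Phi_{p,s}(x,y)+\theta(y)\}\le a(p,s). \tag{3}$$

In particular $v(D_{p,s})\le a(p,s)$.

Fix $k>0$. By $(G)$ there is a $c>0$ such that

$$\Phi_{p,s}(x,y)\ge\|x\|-c-c\sigma(y)\qquad\text{whenever }\|p\|\le k. \tag{4}$$

Given such a $p$ and $\alpha<a(p,s)$, choose $\delta$ with $a_\delta\ge\alpha$, and then $r\ge c$ with $-c+(r-c)\sigma_\delta\ge\alpha$. Considering $\|y\|\le\delta$ and $\|y\|>\delta$ separately, we get $\Phi_{p,s}+r\sigma\ge\alpha$. This proves (2).

Choose $\delta_0>0$ with $\sigma\le1$ on $B(0,\delta_0)$, and put $R=\Phi(x_0,0)+k\|x_0\|+s\omega(x_0)+2c$. By (4), we have $\Phi_{p,s}(x,y)>\Phi_{p,s}(x_0,0)$ if $\|p\|\le k$, $\|y\|\le\delta_0$ and $\|x\|>R$. So the infima defining $v(P_{p,s})$ and $a_\delta$, for $\delta\le\delta_0$, may be restricted to $\|x\|\le R$. They lie between $-2c$ and $\Phi_{p,s}(x_0,0)$, and they are $R$-Lipschitz in $p$ on $\{\|p\|\le k\}$. The same then holds for $a(p,s)$. □

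The next result says that there is no duality gap if sufficiently many nearby dual problems are solvable.

**Theorem 1.** *Assume $(V)$, and let $s>0$ and $p_0\in\mathcal H$. Suppose that the set of $p\in\mathcal H$ for which $(D_{p,s})$ has an optimal solution meets every norm neighbourhood of $p_0$ in a nonmeagre set. Then $v(P_{p_0,s})=v(D_{p_0,s})$.*

**Proof.** Put $\rho=\|\cdot\|+\sigma$ and

$$E_n=\{p\in\mathcal H:\ \Phi_{p,s}(x,y)+n\rho(y)\ge a(p,s)\ \ \forall x,y\},\qquad n\in\mathbb N.$$

These sets increase with $n$ and are closed by Lemma 2. If $(\lambda,r)$ solves $(D_{p,s})$, then $p\in E_n$ for $n\ge\max\{\|\lambda\|,r\}$.

Let $O$ be an open neighbourhood of $p_0$. Some $E_n\cap O$ fails to be nowhere dense, and therefore contains a nonempty open set $W$. Fix $p_1\in W$ and take $c$ from $(G)$ for $k=\|p_1\|+2$. Enlarging $n$, we may assume that $n\ge c$. Let $\psi$ be the lower semicontinuous hull of

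$$x\mapsto\inf_{y\in Y}\{\Phi_{p_1,s}(x,y)+(n+1)\rho(y)\}.$$

Then $\psi\ge2\|\cdot\|-c$, $\psi(x_0)<+\infty$ and $\operatorname{dom}\psi\subseteq Q$. By Lemma 1 there is a $q\in\mathcal H$ such that $p:=p_1+q\in W$ and $\psi-q$ attains its minimum at some $\bar x$.

Since $q$ is continuous, this minimum equals $\inf_{x,y}\{\Phi_{p,s}(x,y)+(n+1)\rho(y)\}$. By (3) and because $p\in E_n$, it equals $a(p,s)$. Hence there are $x_j\to\bar x$ and $y_j\in Y$ with

$$\big[\Phi_{p,s}(x_j,y_j)+n\rho(y_j)\big]+\rho(y_j)\longrightarrow a(p,s).$$

The bracket is at least $a(p,s)$. So $\rho(y_j)\to0$, which gives $y_j\to0$ and $\Phi_{p,s}(x_j,y_j)\to a(p,s)$. By lower semicontinuity, $\Phi_{p,s}(\bar x,0)\le a(p,s)$. Thus $v(P_{p,s})=v(D_{p,s})$.

We have found such a $p$ in every neighbourhood of $p_0$. The continuity in Lemma 2 completes the proof. □

We can now prove the main result.

**Theorem 2.** *Let the data be as in Section 2, satisfying $(G)$ and $(V)$. The following are equivalent.*

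(i) *$M$ is pointwise closed (that is, weak\* closed when $\mathcal H=X^*$).*

(ii) *$M$ is norm closed.*

(iii) *Strong duality holds between $(P_{p,s})$ and $(D_{p,s})$ for all $(p,s)\in\mathcal H\times\mathbb R_+$.*

**Proof.** Statement (iii) says that $M=N$, so it implies (i). Clearly (i) implies (ii).

Assume (ii) and let $s>0$. For each $p$ the value $v(D_{p,s})$ is finite, and $(p,s,t)\in M$ for all $t>-v(D_{p,s})$. By closedness $(p,s,-v(D_{p,s}))\in M$, so $(D_{p,s})$ has an optimal solution. As $\mathcal H$ is complete, Baire's theorem shows that Theorem 1 applies at every $p_0$. Hence $M$ and $N$ have the same elements with $s>0$.

Now let $(p,0,t)\in N$. Since $\omega\ge0$, the point $(p,s,t)$ lies in $N$, and hence in $M$, for all $s>0$. Letting $s\downarrow0$ gives $(p,0,t)\in M$. □

For the ordinary dual one further condition is needed. It too involves only dual problems.

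**Theorem 3.** *Under the hypotheses of Theorem 2, stable strong duality holds for $(D^0)$ if and only if $M_0$ is closed (in either topology) and*

$$v(D^0_{p,s})=v(D_{p,s})\qquad\forall p\in\mathcal H,\ s>0. \tag{5}$$

**Proof.** If $M_0=N$, then $M_0$ is pointwise closed and equals $M$, which gives (5).

Conversely, let $M_0$ be norm closed and let (5) hold. For $s>0$, closedness gives an optimal solution $\lambda$ of $(D^0_{p,s})$, as in the previous proof. By (5), the pair $(\lambda,0)$ solves $(D_{p,s})$. Theorem 1 then shows that $M_0$ and $N$ agree for $s>0$, and the case $s=0$ follows as before. □

**Proposition 1.** *Suppose that for all $(p,s)\in\mathcal H\times\mathbb R_+$ the closure $A_{p,s}$ of $\{(y,\alpha):\Phi_{p,s}(x,y)\le\alpha\text{ for some }x\}$ is convex. Then $M=M_0$, and in particular (5) holds.*

**Proof.** Let $(p,s,t)\in M$, with associated pair $(\lambda,r)$. The open convex set

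$$O=\{(y,\alpha):\alpha+\langle\lambda,y\rangle+r\sigma(y)+t<0\}$$

is disjoint from $A_{p,s}$. So there are $(\mu,\gamma)\neq(0,0)$ in $Y^*\times\mathbb R$ and $\kappa\in\mathbb R$ such that $\langle\mu,y\rangle+\gamma\alpha$ is at least $\kappa$ on $A_{p,s}$ and at most $\kappa$ on $O$. For each $y$, the set $O$ contains $(y,\alpha)$ for all sufficiently negative $\alpha$. This forces $\gamma>0$, and we take $\gamma=1$. Since $(0,\alpha)\in O$ for $\alpha<-t$, we get $\kappa\ge-t$. Thus $\Phi_{p,s}(x,y)+\langle\mu,y\rangle+t\ge0$ everywhere. □

*Remark 2.* For convex $\Phi$, the augmentation and the additional perturbations change nothing. Proposition 1 gives $M=M_0$. The set $S=\{(x^*,t)\in X^*\times\mathbb R:(x^*,0,t)\in M_0\}$ is the projection of $\operatorname{epi}\Phi^*$, and it is weak* closed if $M$ is pointwise closed.

Conversely, the convex theorem [1, 4] states that $S$ is weak* closed if and only if $S=\operatorname{epi}\Phi(\cdot,0)^*$, which is the classical stable strong duality. Suppose this holds and let $(p,s,t)\in N$. By the sandwich theorem, a continuous affine function $x^*-t'$ lies between the continuous concave function $p-s\omega-t$ and $\Phi(\cdot,0)$. Then $(x^*,t')\in S$, and its multiplier shows that $(p,s,t)\in M_0$. Hence $M=M_0=N$.

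## 4 Lagrange duality

Consider the problem

$$(P)\qquad\inf\{f(x):x\in U,\ g(x)\in-C\}.$$

In this section and the next we assume the following.

- The set $U\subseteq X$ is closed, and $C\subseteq Y$ is a closed convex cone with dual cone $C^*$.
- The function $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and finite at some feasible point, and $f\ge-b(1+\|\cdot\|)$ for some $b\ge0$.
- The map $g:X\to Y\cup\{\infty\}$ has a closed epigraph $\{(x,y):g(x)\in y-C\}$.

No convexity is required of $U$, $f$ or $g$. Let $Q=\overline{\operatorname{co}}\,U$. We take $\omega=\|\cdot\|^2$, and we also allow $\omega=0$ if $U$ is bounded.

Write $d(x)=\operatorname{dist}(g(x),-C)$ and $(\lambda g)(x)=\langle\lambda,g(x)\rangle$. The functions $rd$ and $(\lambda g)$ are taken to be $+\infty$ where $g=\infty$. For $p\in\mathcal H$ put $h^*_U(p)=\sup_{x\in U}\{p(x)-h(x)\}$.

Define $\Phi(x,y)=f(x)$ if $x\in U$ and $g(x)\in y-C$, and $\Phi(x,y)=+\infty$ otherwise. This function is lower semicontinuous and satisfies $(G)$ by Remark 1. For $\sigma=\|\cdot\|$, the pair $(0,r+\|\lambda\|)$ is at least as good in the dual as $(\lambda,r)$. Minimizing over $y\in g(x)+C$ therefore turns $M$ and $M_0$ into

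$$\begin{aligned}
M^L&=\bigcup_{r\ge0}\{(p,s,t):(f+s\omega+rd)^*_U(p)\le t\},\\
M^L_0&=\bigcup_{\lambda\in C^*}\{(p,s,t):(f+s\omega+(\lambda g))^*_U(p)\le t\}.
\end{aligned}$$

For $\mathcal H=X^*$ and $\omega=0$, the second set is (1), up to the idle variable $s$. Theorems 2 and 3 and Proposition 1 give the following.

**Theorem 4.** *Assume $(V)$, and read "closed" in either topology.*

(a) *The set $M^L$ is closed if and only if, for all $(p,s)\in\mathcal H\times\mathbb R_+$,*

$$\inf_{\substack{x\in U\\ g(x)\in-C}}(f-p+s\omega)(x)=\max_{r\ge0}\ \inf_{x\in U}\,(f-p+s\omega+rd)(x).$$

(b) *Suppose that for all $(p,s)$ the set*

$$\{(g(x),(f-p+s\omega)(x)):x\in U\cap\operatorname{dom}f\cap\operatorname{dom}g\}+C\times\mathbb R_+$$

*has convex closure. Then $M_0^L$ is closed if and only if, for all $(p,s)\in\mathcal H\times\mathbb R_+$,*

$$\inf_{\substack{x\in U\\ g(x)\in-C}}(f-p+s\omega)(x)=\max_{\lambda\in C^*}\ \inf_{x\in U}\,(f-p+s\omega+(\lambda g))(x).$$

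Here is a nonconvex class for which [2, Theorem 5] holds with the same set, the same dual and the same perturbations. Let $(T,\mu)$ be a finite nonatomic measure space, $Z\subseteq\mathbb R^m$ a compact set and $Y$ a Banach space. Let $F:T\times Z\to\mathbb R$ and $G:T\times Z\to Y$ be strongly measurable in the first variable and continuous in the second. Assume that $|F|+\|G\|$ is bounded by an integrable function of the first variable. Put $X=L^2(\mu;\mathbb R^m)$, $U=\{x\in X:x(\tau)\in Z\text{ a.e.}\}$ and

$$f(x)=\int_TF(\tau,x(\tau))\,d\mu,\qquad g(x)=\int_TG(\tau,x(\tau))\,d\mu\qquad(x\in U),$$

with infinite values outside $U$.

**Corollary 1.** *If this problem is feasible, then (1) is weak\* closed if and only if*

$$\inf_{\substack{x\in U\\ g(x)\in-C}}[f(x)-\langle p,x\rangle]=\max_{\lambda\in C^*}\inf_{x\in U}[f(x)+(\lambda g)(x)-\langle p,x\rangle]\qquad\forall p\in X^*.$$

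**Proof.** The space $X$ has the RNP and $U$ is closed and bounded. By dominated convergence, $f$ and $g$ are bounded and continuous on $U$. To apply Theorem 4(b) with $\omega=0$, it suffices to show that $J(U)$ has convex closure, where $J(x)=(g(x),f(x)-\langle p,x\rangle)$. This is the approximate Lyapunov theorem of Uhl [16], whose argument we recall.

For $x_1,x_2\in U$, write $J(x_1)-J(x_2)=\int_Tw\,d\mu$, where $w$ is the difference of the integrands. Choose a simple function within $\varepsilon$ of $w$ in $L^1$, and a set $E$ containing half the measure of each of its level sets. Then $\|\int_Ew\,d\mu-\frac12\int_Tw\,d\mu\|\le\varepsilon$. The function $x$ equal to $x_1$ on $E$ and to $x_2$ elsewhere belongs to $U$, and $J(x)$ is within $\varepsilon$ of $\frac12(J(x_1)+J(x_2))$. □

We now show that for $\mathcal H=X^*$ the hypothesis on $Q$ cannot be weakened.

**Theorem 5.** *Let $Q\subseteq X$ be any closed convex set without the RNP. Let $\mathcal H=X^*$, $Y=\mathbb R$, $C=\mathbb R_+$ and $f=0$, and let $\omega$ and $\sigma$ be any weight and augmenting function. There are a bounded closed convex set $U\subseteq Q$ and a 1-Lipschitz function $g:X\to\mathbb R_+$ such that $(P)$ is feasible and $M=M_0$ is weak\* closed, but $v(D_{p,0})<v(P_{p,0})$ for some $p\in X^*$.*

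**Proof.** *Step 1.* We find a nonempty separable bounded closed convex set $U\subseteq Q$ and $\delta>0$ such that, for every nonempty finite $F\subseteq X$,

$$U=\overline{\operatorname{co}}\,U_F,\qquad\text{where }U_F=\{u\in U:\operatorname{dist}(u,F)>\delta\}. \tag{6}$$

This step goes back to Huff and Morris [11], and we include a proof.

There are a nonempty bounded $D\subseteq Q$ and $\varepsilon>0$ such that all slices of $D$ have diameter greater than $2\varepsilon$. By separation, each $x\in D$ lies in $\overline{\operatorname{co}}(D\setminus B(x,\varepsilon))$, and countably many points of $D$ suffice for this. Starting from one point and repeatedly adjoining such countable sets, we obtain a countable $D_0\subseteq D$ with $x\in\overline{\operatorname{co}}(D_0\setminus B(x,\varepsilon))$ for all $x\in D_0$. Put $U=\overline{\operatorname{co}}\,D_0$ and $\delta=\varepsilon/3$. Each slice of $U$ contains some $x\in D_0$, and hence a point of $D_0\setminus B(x,\varepsilon)$. So its diameter exceeds $\varepsilon$.

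Suppose that (6) fails for some $F$. Starting from $\overline{\operatorname{co}}\,U_F$, adjoin the sets $U\cap B(z,\delta)$, $z\in F$, one at a time, taking closed convex hulls. At the first stage at which $U$ is reached, we have $U=\overline{\operatorname{co}}(A\cup A')$, where $A\ne U$ is closed and convex, and $A'$ is nonempty and convex with $\operatorname{diam}A'\le2\delta$. The set $A$ is nonempty because $\operatorname{diam}U>2\delta$.

Choose $x^*\in X^*$ with $\gamma:=\sup_Ux^*-\sup_Ax^*>0$. For $\theta\in(0,1)$ consider the slice $S=\{x\in U:x^*(x)>\sup_Ux^*-\theta\gamma\}$. If $ta+(1-t)a'\in S$ with $a\in A$, $a'\in A'$ and $t\in[0,1]$, then $t<\theta$. Such points are dense in $S$, so $\operatorname{diam}S\le2\delta+2\theta\operatorname{diam}U$. For small $\theta$ this is less than $\varepsilon$, a contradiction.

*Step 2.* For $x\in U$ let $\hat\omega(x)$ be the infimum of $\ell(x)$ over all continuous affine functions $\ell$ with $\ell\ge\omega$ on $U$. Then $\omega\le\hat\omega\le\sup_U\omega<+\infty$ on $U$. Give $X\times\mathbb R$ the sum norm and write $\Gamma(A)=\{(u,\omega(u)):u\in A\}$. We claim that for $x\in U$, nonempty finite $F$ and $\eta>0$,

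$$(x,\hat\omega(x))\in\overline{\operatorname{co}}\ \Gamma\big(\{u\in U_F:\hat\omega(u)-\omega(u)\le\eta\}\big). \tag{7}$$

First, $(x,\hat\omega(x))$ lies in $\overline{\operatorname{co}}\{(u,\alpha):u\in U_F,\ \alpha\le\omega(u)\}$. Otherwise a hyperplane would strictly separate the point from this set, and by (6) it could not be vertical. This would give a continuous affine $\ell$ with $\ell\ge\omega$ on $U_F$ and $\ell(x)<\hat\omega(x)$. But $\{\omega\le\ell\}$ is closed and convex, so it contains $U$ by (6). This contradicts the definition of $\hat\omega$.

Now let $0<\theta<\min\{\eta,1\}$. Choose a continuous affine $\ell$ with $\ell\ge\omega$ on $U$ and $\ell(x)<\hat\omega(x)+\theta^2$. By the preceding paragraph there are a convex combination $x'=\sum t_iu_i$ of points of $U_F$ and a number $\alpha\le\sum t_i\omega(u_i)$ with

$$\|x'-x\|+|\alpha-\hat\omega(x)|<\theta,\qquad \ell(x')-\alpha<\theta^2.$$

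It follows that $\alpha\le\sum t_i\omega(u_i)\le\ell(x')<\alpha+\theta^2$ and

$$\sum t_i(\hat\omega-\omega)(u_i)\le\sum t_i(\ell-\omega)(u_i)<\theta^2.$$

Thus the indices with $(\hat\omega-\omega)(u_i)>\theta$ have total weight less than $\theta$. Deleting them and renormalizing moves $\sum t_i(u_i,\omega(u_i))$ by at most $\theta\operatorname{diam}\Gamma(U)$. The resulting point lies in the right-hand side of (7), within $\theta+\theta^2+\theta\operatorname{diam}\Gamma(U)$ of $(x,\hat\omega(x))$. Letting $\theta\downarrow0$ proves (7).

*Step 3.* Let $(z_j)$ be a dense sequence in the graph of $\hat\omega$, which is separable as a subset of $U\times\mathbb R$. Fix $x_0\in U$ and put $F_0=\{x_0\}$, $\varepsilon_0=0$ and $\varepsilon_n=1/n$ for $n\ge1$. By (7) we can choose inductively nonempty finite sets $F_n\subseteq U_{F_0\cup\dots\cup F_{n-1}}$ with

$$\hat\omega-\omega\le\varepsilon_n\ \text{ on }F_n,\qquad \operatorname{dist}(z_j,\operatorname{co}\Gamma(F_n))<\varepsilon_n\ \text{ for }j\le n. \tag{8}$$

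Define

$$g(x)=\inf_{n\ge0}\{\operatorname{dist}(x,F_n)+\varepsilon_n\}.$$

This function is nonnegative and 1-Lipschitz. For each $x$, the inequality $\operatorname{dist}(x,F_n)<\delta/2$ holds for at most one $n$. So $g$ vanishes exactly at $x_0$, which is the only feasible point.

*Step 4.* The function

$$\zeta(p,s)=\max\Big\{\langle p,x_0\rangle-s\omega(x_0),\ \sup_{x\in U}[\langle p,x\rangle-s\hat\omega(x)]\Big\}$$

is finite and weak* lower semicontinuous on $X^*\times\mathbb R_+$. We show that $M=M_0=\operatorname{epi}\zeta$.

For $n\ge0$ and $u\in F_n$ we have $\langle p,u\rangle-s\omega(u)\le\zeta(p,s)+s\varepsilon_n$, by (8). Let $\lambda\ge s$ be a Lipschitz constant of $p-s\omega$ on $U$. For $x\in U$ we obtain

$$\langle p,x\rangle-s\omega(x)\le\zeta(p,s)+\lambda(\|x-u\|+\varepsilon_n).$$

Taking the infimum over $n$ and $u$ turns the last term into $\lambda g(x)$. Hence $\operatorname{epi}\zeta\subseteq M_0$.

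Conversely, let $(p,s,t)\in M$, with associated pair $(\lambda,r)$. For $u\in F_n$ we have $g(u)\le\varepsilon_n$, so $\Phi(u,\varepsilon_n)=0$. Therefore the functional $(x,\alpha)\mapsto\langle p,x\rangle-s\alpha$ is at most $t+\lambda\varepsilon_n+r\sigma(\varepsilon_n)$ on $\operatorname{co}\Gamma(F_n)$. Letting $n\to\infty$ and using (8), we see that it is at most $t$ at every $z_j$, and hence on the graph of $\hat\omega$. Together with the case $n=0$, this gives $\zeta(p,s)\le t$.

Thus $M=M_0=\operatorname{epi}\zeta$ is weak* closed. Since $U\ne\{x_0\}$, there is a $p$ with $\sup_Up>\langle p,x_0\rangle$. For this $p$,

$$v(D_{p,0})=-\sup_Up<-\langle p,x_0\rangle=v(P_{p,0}).\qquad\square$$

**Corollary 2.** *Let $\mathcal H=X^*$. The equivalence in Theorem 4(a) holds for all problems $(P)$ on $X$ satisfying the assumptions listed at the start of this section if and only if $X$ has the RNP.*

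The first example below shows that $M$ need not be dense in $N$, even in a Hilbert space. It also shows that [2, Theorem 6] does not extend to nonconvex data as it stands. That theorem derives strong duality from weak* lower semicontinuity of $p\mapsto-v(D^0_{p,0})$ together with dual solvability at $p=0$.

**Example 1.** Let $X=\ell_2$ with unit vectors $e_n$, and let $\mathcal H=X^*$, $\omega=\|\cdot\|^2$ and $C=\mathbb R_+$. Take

$$U=\{0\}\cup\{e_n:n\ge1\},\qquad f(x)=-\|x\|,\qquad g(x)=\sum_{n\ge1}x_n/n.$$

Only $0$ is feasible, so $N=\{t\ge0\}$. As $d=g$ on $U$, we have $M^L=M_0^L$. Since $p_n\to0$, the dual value is

$$\sup_{r\ge0}\min\Big\{0,\ \inf_n\,(s-1-p_n+r/n)\Big\}=\min\{0,s-1\}.$$

The closure of $M^L$ in either topology is therefore $\{t\ge\max\{0,1-s\}\}\neq N$. At $s=0$ the dual value is independent of $p$ and is attained for $p=0$, yet the duality gap is $1$. In agreement with Theorem 4, the set $M^L$ is not closed: for $s=0$ and $p_n=n^{-3/4}$ the dual has no solution. □

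**Example 2.** The weight cannot be omitted for unbounded problems. Let $X=U=\mathbb R$, $C=\mathbb R_+$, $f(x)=-\min\{|x|,1\}$ and $g(x)=x^2e^{-x^2}$. With $\mathcal H=X^*$ and $\omega=0$ we would get the closed set $M^L=\{0\}\times\mathbb R_+\times[1,+\infty)$. However, $v(P)=0$ and the dual value is $-1$. □

## 5 Fenchel-Lagrange duality

We now perturb the argument of $f$ as well. The perturbation space is $X\times Y$ with the sum norm, and $\sigma$ is this norm. Put

$$\Phi(x,(u,y))=\begin{cases}f(x+u),&x\in U,\ g(x)\in y-C,\\+\infty,&\text{otherwise.}\end{cases}$$

Again $\Phi$ is lower semicontinuous and satisfies $(G)$ by Remark 1. For $r\ge b$, the function $f_r(x)=\inf_{z\in X}\{f(z)+r\|z-x\|\}$ is finite. Minimizing over $(u,y)$ as in Section 4 turns $M$ and $M_0$ into

$$\begin{aligned}
M^{FL}&=\bigcup_{r\ge b}\{(p,s,t):(f_r+s\omega+rd)^*_U(p)\le t\},\\
M_0^{FL}&=\bigcup_{\beta\in X^*,\ \lambda\in C^*}\{(p,s,t):f^*(\beta)+(s\omega+(\lambda g))^*_U(p-\beta)\le t\}.
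\end{aligned}$$

For $\mathcal H=X^*$, the section of $M_0^{FL}$ at $s=0$ is $\operatorname{epi}f^*+\bigcup_{\lambda\in C^*}\operatorname{epi}(\lambda g)^*_U$, the set used in [2, Theorem 7]. Theorems 2 and 3 now read as follows.

**Theorem 6.** *Assume $(V)$, and read "closed" in either topology.*

(a) *The set $M^{FL}$ is closed if and only if, for all $(p,s)\in\mathcal H\times\mathbb R_+$,*

$$v(P_{p,s})=\max_{r\ge b}\ \inf_{x\in U}\,(f_r-p+s\omega+rd)(x). \tag{9}$$

(b) *The equality*

$$v(P_{p,s})=\max_{\beta\in X^*,\ \lambda\in C^*}\{-f^*(\beta)-(s\omega+(\lambda g))^*_U(p-\beta)\} \tag{10}$$

*holds for all $(p,s)\in\mathcal H\times\mathbb R_+$ if and only if $M_0^{FL}$ is closed and the dual problems in (9) and (10) have the same supremum whenever $s>0$.*

*Remark 3.* For convex data, Remark 2 shows that the two suprema agree and that both closedness conditions are equivalent to the one in [2, Theorem 7].

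## 6 Conclusions

For feasible lower semicontinuous problems satisfying $(G)$, closedness of the dual epigraph set characterizes stable strong augmented duality, with no convexity or weak compactness assumption. With linear perturbations and one weight, this holds exactly on sets with the Radon-Nikodým property. With convex Lipschitz perturbations in place of linear ones, it holds in every Banach space. The ordinary Lagrange and Fenchel-Lagrange duals require in addition the equality (5), which is automatic for convex problems and for the Lagrange dual of the integral problems in Corollary 1.

## 7 Appendix: Fenchel duality

Let $f$ on $X$ and $h$ on $Y$ be proper, lower semicontinuous and bounded below by $-b(1+\|\cdot\|)$. Let $A:X\to Y$ be linear and continuous with $A(\operatorname{dom}f)\cap\operatorname{dom}h\ne\emptyset$. Take $Q=\overline{\operatorname{co}}\operatorname{dom}f$ and $\omega=\|\cdot\|^2$, and define $h_r$ in the same way as $f_r$. Theorem 2, applied to $\Phi(x,y)=f(x)+h(Ax+y)$ with $\sigma=\|\cdot\|$, gives the following.

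**Theorem 7.** *Assume $(V)$. The set $\bigcup_{r\ge b}\{(p,s,t):(f+h_r\circ A+s\omega)_X^*(p)\le t\}$ is closed (in either topology) if and only if, for all $(p,s)\in\mathcal H\times\mathbb R_+$,*

$$\inf_X\,(f+h\circ A-p+s\omega)=\max_{r\ge b}\ \inf_X\,(f+h_r\circ A-p+s\omega).$$
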